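# Stability of Finite Receding Horizon Control: A Worst-Case Exact Condition for Contractive Terminal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yan proposed to stabilise Model Predictive Control (MPC) by a shrinking terminal set when the one-step value function of an augmented stage cost is a control Lyapunov function (CLF). We show that this hypothesis alone is insufficient, and determine what is missing. Consider a strictly dissipative problem in which a local CLF, bounded above by the dissipation rate, can be lowered from level $s$ to $\rho(s)$ at augmented cost at most $c(s)$. A terminal set that contracts and restarts gives recursive feasibility and asymptotic stability for every horizon, with no sign condition on the terminal cost, provided
$$\sum_{i\ge0}\max\{c(\rho^i(s))-s,0\}\to0\quad\text{as }s\downarrow0 .$$
For class $\mathcal K_\infty$ functions with $\rho(s)<s\le c(s)$, this condition is exact in the worst case. If it fails, there is a problem with these bounds that no terminal costs and terminal sets stabilise at any horizon $N\ge2$, even when they are chosen online. If it holds, we also find the optimal worst-case peak of the CLF when the storage function is minus the terminal cost. Finally, the new scheme stabilises a scalar polynomial system with quadratic cost on which MPC fails for every horizon, every fixed terminal set and every fixed terminal cost bounded below.

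## 1 Introduction

Repeatedly minimising a finite horizon cost need not stabilise a system $x^+=f(x,u)$. The standard remedy [4] pairs the stage cost $l$ with a terminal cost $V_f$ for which the augmented stage cost
$$\ell(x,u):=l(x,u)+V_f(f(x,u))-V_f(x)\tag{1}$$
can be made non-positive on an invariant terminal set. Chen and Yan [1], building on [3], study the opposite situation, where the one-step value function (OSVF)
$$m(x):=\min_u\ell(x,u)$$
is positive definite. They take sublevel sets of $m$ as terminal sets and lower the level at every step. Their main theorem asserts recursive feasibility and eventual asymptotic stability whenever $m$ is a CLF. The journal version [2] announces the same criterion; our comments refer to the preprint [1].

The CLF property places no bound on the cost of the input that decreases $m$, and that input need not be the minimiser defining $m$. This paper asks *how expensive the decrease may be if terminal ingredients are still to stabilise MPC*. Suppose that the level can be lowered from $s$ to $\rho(s)$ at augmented cost at most $c(s)$. The answer is
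$$\lim_{s\downarrow0}D(s)=0,\qquad D(s):=\sum_{i=0}^\infty\big[c(\rho^i(s))-s\big]_+ .\tag{D}$$

Theorem 1 proves that (D) is sufficient for every horizon. The optimisation problem and the set of feasible initial states are of the same form as in [1], and Lyapunov stability holds from the initial time. The OSVF need not be a CLF, or even positive. It is replaced by any local CLF lying below the dissipation rate of a strictly dissipative problem.

Theorem 2 proves that (D) is necessary in the worst case, for $\mathcal K_\infty$ bounds with $c(s)\ge s$ and horizons $N\ge2$. The counterexample meets the hypotheses of [1] and defeats all terminal costs and sets. Thus the theorem of [1] needs a further hypothesis, and no change of its update rule can remove that need. For the same class, Corollary 1 gives the exact worst-case peak of the CLF.

Other approaches to terminal costs that are not CLFs use a sufficiently long horizon or an approximate CLF property [5, 6, 7]. They assume that the optimal values are bounded uniformly in the horizon. Bahari Kordabad et al. [8] give an exact condition for the predicted cost to decrease by the stage cost at each step. For non-negative costs, all of these require a finite infinite horizon cost. Condition (D) does not. Section 5.2 gives a problem that satisfies (D) although no fixed terminal set and fixed terminal cost bounded below stabilise it, whatever the horizon.

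The main idea is to let the value function increase and to account for the increase. While the state stays at or above level $s$, each step removes at least $s$ from the predicted cost, and the $i$th contraction adds at most $c(\rho^i(s))$. The largest possible accumulation is $D(s)$. Restarting the terminal level when the state reaches a new low prevents successive accumulations from adding up. Conversely, an optimiser that keeps postponing the decrease can release the accumulated cost in a single large excursion.

Several ingredients are borrowed. The cost (1) and the shrinking sublevel sets come from [1, 3], and contractive sequences of terminal sets appear in [9]. Rotation by a storage function is from economic MPC [10]. Remembering a level until the state falls below it goes back to contractive MPC [11]. Our trigger, and the argument that it fires, are close to those of Alamir [12], who uses a trigger to reweight the cost in a free horizon scheme. Indefinite postponement by a receding horizon optimiser occurs in [13]. The contributions here are condition (D), its necessity, the exact peak and the separating example.

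Section 2 states the assumptions and rewrites the cost. Section 3 presents the algorithm and proves the main results. Section 4 constructs terminal sets, Section 5 gives two examples, and Section 6 concludes.

*Notation.* $|x|$ is the Euclidean norm and $[a]_+=\max\{a,0\}$. The $i$th iterate of $\rho$ is $\rho^i$, with $\rho^0$ the identity. $\mathcal K_\infty$ is the class of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

## 2 Rotated costs and an equivalent optimisation problem

Consider $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb X$, $u_k\in\mathbb U$, and the cost
$$J(x_k,\mathbf u_k)=\sum_{i=0}^{N-1}l(x_{k+i|k},u_{k+i|k})+V_f(x_{k+N|k}),$$
where $x_{k+i|k}$ is the state predicted from $x_{k|k}=x_k$. A pair $(x,u)\in\mathbb X\times\mathbb U$ is *admissible* if $f(x,u)\in\mathbb X$.

**(A1)** The sets $\mathbb X\subseteq\mathbb R^n$ and $\mathbb U\subseteq\mathbb R^{n_u}$ are closed, with the origin in their interiors. The map $f:\mathbb X\times\mathbb U\to\mathbb R^n$ is continuous and $f(0,0)=0$.

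**(A2)** The functions $l$ and $V_f$ are continuous and vanish at the origin.

**(A3)** There are a continuous $\lambda:\mathbb X\to\mathbb R$ with $\lambda(0)=0$ and a function $W:\mathbb X\to[0,\infty)$ such that every admissible pair satisfies
$$L(x,u):=l(x,u)+\lambda(x)-\lambda(f(x,u))\ge W(x).\tag{2}$$
Write $\Omega(\alpha)=\{x\in\mathbb X:W(x)\le\alpha\}$. For some $\bar\alpha>0$ and $\beta_1,\beta_2\in\mathcal K_\infty$, the set $\Omega(\bar\alpha)$ is a neighbourhood of the origin on which $\beta_1(|x|)\le W(x)\le\beta_2(|x|)$.

**(A4)** There are continuous non-decreasing functions $\rho,c:[0,\infty)\to[0,\infty)$, with $\rho(0)=c(0)=0$ and $\rho(s)<s$ for $s>0$, such that every $x\in\Omega(\bar\alpha)$ has an admissible input $\kappa(x)$ with
$$W(f(x,\kappa(x)))\le\rho(W(x)),\qquad \ell(x,\kappa(x))\le c(W(x)).\tag{3}$$

Since $\rho^i(s)\downarrow0$, the sum $D(s)$ has finitely many non-zero terms for each $s>0$.

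**Remark 1.** The hypothesis of [1] is that, on a sublevel set of $m$, one has $\beta_1(|x|)\le m(x)\le\beta_2(|x|)$ and some input decreases $m$ by $\beta_3(|x|)$, with $\beta_3\in\mathcal K_\infty$. This is the case $\lambda=-V_f$, $W=m$. It gives the first inequality in (3) with
$$\rho(s)=\max_{0\le t\le s}\big(t-\beta_3(\beta_2^{-1}(t))\big).$$
The second inequality in (3) has no counterpart in [1]. Whenever $\lambda=-V_f$, we have $L=\ell$, so $c(s)\ge s$ at every level attained in $\Omega(\bar\alpha)$.

Put $\tilde V_f=V_f+\lambda$ and $\omega(s)=\sup_{x\in\Omega(s)}|\tilde V_f(x)|$ for $s\le\bar\alpha$. By (A1)–(A3), $\omega$ is finite and non-decreasing, and $\omega(s)\to\omega(0)=0$ as $s\downarrow0$.

Adding $\lambda(x_k)$ to $J$ does not change the minimisers. Telescoping gives two expressions for $\mathcal J:=J+\lambda(x_k)$:
$$\begin{aligned}\mathcal J&=\sum_{i=0}^{N-1}L(x_{k+i|k},u_{k+i|k})+\tilde V_f(x_{k+N|k})\\&=\tilde V_f(x_k)+\sum_{i=0}^{N-1}\ell(x_{k+i|k},u_{k+i|k}).\end{aligned}\tag{4}$$

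## 3 Algorithm and stability

### 3.1 MPC with a restarted terminal set

Fix $d\in\{0,\dots,N\}$ and $\varepsilon\in(0,1)$, and let
$$\theta(s)=(1-\varepsilon)s+\varepsilon\rho(s).$$
This function is continuous and increasing, with $\rho(s)<\theta(s)<s$ for $s>0$.

**Algorithm.**

*Offline.*

**Step 1.** Set $k=0$, the terminal level $\alpha_0=\bar\alpha$ and the trigger level $r=\bar\alpha$.

*Online.*

**Step 2.** Measure $x_k$. If $s:=W(x_k)\le r$, overwrite $\alpha_k\leftarrow\rho^d(s)$ and $r\leftarrow\theta(s)$. In this case $k$ is called a *restart at level $s$*.

**Step 3.** Solve
$$\min_{\mathbf u_k}J(x_k,\mathbf u_k)\quad\text{over admissible plans with }x_{k+N|k}\in\Omega(\alpha_k),\tag{5}$$
and apply the first input $u_k$ of any minimiser.

**Step 4.** Set $\alpha_{k+1}=\rho(\alpha_k)$, increase $k$ by one and return to Step 2.

Throughout, the minimum in (5) is assumed to be attained when the problem is feasible. This holds, for instance, if $\mathbb U$ is compact and $W$ is continuous. Stability refers to the plant state, with the controller initialised by Step 1.

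Define
$$\hat H(s)=\sum_{i=0}^{N-1}c(\rho^i(s))-s+\sum_{i=d}^\infty\big[c(\rho^i(s))-\theta(s)\big]_+,$$
$$\Gamma(\sigma)=\sup_{0\le s\le\sigma}\max\{s,\ 2\omega(s)+\hat H(s)\}.$$

**Theorem 1.** *Suppose that (A1)–(A4) hold, that $N\ge1$, and that $x_0$ can be steered admissibly into $\Omega(\bar\alpha)$ in $N$ steps. Then (5) is feasible at all times.*

*If (D) also holds, then $x_k\to0$ and the origin is asymptotically stable. More precisely, $\Gamma$ is finite on $[0,\bar\alpha]$, $\Gamma(\sigma)\to0$ as $\sigma\downarrow0$, and*
$$W(x_k)\le\Gamma(W(x_0))\qquad\text{for all }k\ge0,\ x_0\in\Omega(\bar\alpha).\tag{6}$$
*The convergence is uniform on $\Omega(\bar\alpha)$.*

The converse concerns all possible terminal ingredients. A *terminal rule* with horizon $N$ selects at each time a function $F_k:\mathbb X\to\mathbb R\cup\{+\infty\}$. It then applies the first input of an admissible plan that minimises
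$$\sum_{i=0}^{N-1}l(x_{k+i|k},u_{k+i|k})+F_k(x_{k+N|k})$$
with finite value. The choice of $F_k$ may depend arbitrarily on the problem, the time, and the present and past states. Infinite values encode terminal constraints. Conventional MPC, MPC without terminal conditions, the algorithm of [1] and the algorithm above are all terminal rules.

Let $\mathcal C(\rho,c,\bar\alpha)$ be the class of problems satisfying (A1)–(A4) with the given $\rho,c,\bar\alpha$ and with $\lambda=-V_f$. Its members have a positive definite OSVF. Put
$$H_N(s)=\sum_{i=0}^{N-1}c(\rho^i(s))-s+\sum_{i=N}^\infty\big[c(\rho^i(s))-s\big]_+ .$$

**Theorem 2.** *Let $\bar\alpha>0$, and let $\rho,c\in\mathcal K_\infty$ satisfy $\rho(s)<s\le c(s)$ for $s>0$.*

*(i) If (D) fails, then $\mathcal C(\rho,c,\bar\alpha)$ contains a problem whose origin is not asymptotically stabilised by any terminal rule with any horizon $N\ge2$.*

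*(ii) Let $N\ge2$, $0<s\le\bar\alpha$ and $0<h<H_N(s)$. Then $\mathcal C(\rho,c,\bar\alpha)$ contains a problem with a state $x_0$, $W(x_0)=s$, from which every closed loop of every terminal rule with horizon $N$ either stays at $x_0$ or reaches the level $W=h$.*

*In both parts the problem is planar, has compact convex constraints and $V_f=0$, is asymptotically stable under $u\equiv0$, and has an OSVF that is a CLF.*

**Corollary 1.** *Let $\rho,c,\bar\alpha$ be as in Theorem 2 and let $N\ge2$. Every problem in $\mathcal C(\rho,c,\bar\alpha)$ can be asymptotically stabilised by a terminal rule with horizon $N$ if and only if (D) holds.*

*Suppose that (D) holds and $0<\sigma\le\bar\alpha$. Call $\gamma$ achievable if every problem in the class has such a rule for which $x_k\to0$ and $\sup_kW(x_k)\le\gamma$ whenever $x_0\in\Omega(\sigma)$. The infimum of the achievable values is*
$$\gamma^*=\max\Big\{\sigma,\ \sup_{0<s\le\sigma}H_N(s)\Big\}.$$
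*The algorithm approaches it with $d=N$ and $\varepsilon\downarrow0$.*

**Remark 2.** If $\Phi(s)=\sum_ic(\rho^i(s))$ is finite at $\bar\alpha$, then (D) holds by dominated convergence. In that case the enlarged terminal cost $V_f+\Phi\circ W$ satisfies the classical condition of [4], so a conventional design also exists. Condition (D) is strictly weaker than summability, as Section 5.2 shows.

### 3.2 Recursive feasibility

Let $V_k$ be the optimal value of $\mathcal J$ at time $k$, and let $L_k=L(x_k,u_k)$. Neither $\alpha_k$ nor $r$ ever exceeds $\bar\alpha$.

**Lemma 1.** *(a) At a restart $k$ at level $s$, problem (5) is feasible and*
$$V_k\le\omega(s)+\sum_{i=0}^{N-1}c(\rho^i(s)).$$
*(b) If (5) is feasible at $k$ and $k+1$ is not a restart, then it is feasible at $k+1$ and*
$$V_{k+1}\le V_k-L_k+c(\alpha_k).$$

*Proof.* (a) Apply $\kappa$ for $N$ steps. By (3) and monotonicity, the $i$th predicted state lies in $\Omega(\rho^i(s))$. The plan is feasible because $\rho^N(s)\le\rho^d(s)$. The second expression in (4) gives the bound.

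(b) Let $y\in\Omega(\alpha_k)$ be the optimal terminal state at time $k$. Delete the first input of the optimal plan and append $\kappa(y)$. The new terminal state $y^+$ lies in $\Omega(\rho(\alpha_k))=\Omega(\alpha_{k+1})$. By the first expression in (4), the new plan costs
$$V_k-L_k+L(y,\kappa(y))+\tilde V_f(y^+)-\tilde V_f(y)=V_k-L_k+\ell(y,\kappa(y)).$$
The last term is at most $c(\alpha_k)$. ∎

*Proof of recursive feasibility in Theorem 1.* Time $0$ is feasible by Lemma 1(a) if it is a restart, and by hypothesis otherwise. Induction with Lemma 1 covers all later times. ∎

### 3.3 Asymptotic stability

Lemma 2 bounds the state between restarts, and Lemma 3 bounds the time between them.

**Lemma 2.** *Let $k$ be a restart at level $s$. Let $j\ge0$, and suppose that none of $k+1,\dots,k+j$ is a restart. Then*
$$R_j(s):=2\omega(s)+\sum_{i=0}^{N-1}c(\rho^i(s))-s+\sum_{i=d}^{d+j-1}\big(c(\rho^i(s))-\theta(s)\big)\ge0,\tag{7}$$
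*and $W(x_{k+j+1})\le\max\{s,R_j(s)\}$.*

*Proof.* We have $\alpha_{k+i}=\rho^{d+i}(s)\le s$ for $0\le i\le j$. Lemma 1 gives
$$V_{k+j}\le\omega(s)+\sum_{i=0}^{N-1}c(\rho^i(s))+\sum_{i=d}^{d+j-1}c(\rho^i(s))-\sum_{i=0}^{j-1}L_{k+i}.$$
Let $S\ge0$ be the sum of $L$ over stages $1,\dots,N-1$ of the optimal plan at time $k+j$. By (4),
$$V_{k+j}\ge L_{k+j}+S-\omega(s).$$
By (2), $L_k\ge s$. Since the trigger has not fired, also $L_{k+i}\ge W(x_{k+i})>\theta(s)$ for $1\le i\le j$. Combining these inequalities gives $0\le S\le R_j(s)$.

If $N\ge2$, then $x_{k+j+1}$ is the state at stage $1$ of that plan, so $W(x_{k+j+1})\le S$. If $N=1$, it is the terminal state, so $W(x_{k+j+1})\le s$. ∎

**Lemma 3.** *The first restart occurs in finite time. For each $\sigma\in(0,\bar\alpha]$ there is a number $T(\sigma)$, independent of the trajectory, such that any restart at a level $s\ge\sigma$ is followed by another within $T(\sigma)$ steps.*

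*Proof.* Put $C_j=\sum_{i<j}c(\rho^i(\bar\alpha))$. Its terms tend to zero, so $C_j/j\to0$.

If none of $0,\dots,j$ is a restart, then $L_i>\bar\alpha$ at these times. By (4) and Lemma 1(b),
$$-\omega(\bar\alpha)\le V_j\le V_0-j\bar\alpha+C_j,$$
which fails for large $j$.

If a restart at level $s\ge\sigma$ is followed by $j$ steps without one, (7) gives
$$j\,\theta(\sigma)\le2\omega(\bar\alpha)+Nc(\bar\alpha)+C_j .$$
This bounds $j$ in terms of $\sigma$. ∎

*Proof of asymptotic stability in Theorem 1.* Since $\rho(s)\le\theta(s)$, we have $\rho^{i+1}(s)\le\rho^i(\theta(s))$. Therefore
$$\hat H(s)\le(N+1)c(s)+D(\theta(s))\qquad(s>0).\tag{8}$$
By (D), $\Gamma(\sigma)\to0$ as $\sigma\downarrow0$. On an interval $[\sigma,\bar\alpha]$ with $\sigma>0$, the function $D$ is bounded by the finite sum $\sum_i[c(\rho^i(\bar\alpha))-\sigma]_+$. Hence $\Gamma$ is finite.

A restart at level $0$ is followed at once by another at level $0$, by Lemma 2 with $j=0$. Together with Lemma 3, this shows that there are infinitely many restarts. Consecutive restart levels $s,s'$ satisfy $s'\le\theta(s)\le s$. Since $R_j(s)\le2\omega(s)+\hat H(s)$, Lemma 2 yields
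$$W(x_i)\le\Gamma(W(x_k))\quad\text{for every restart }k\text{ and all }i\ge k.\tag{9}$$
If $x_0\in\Omega(\bar\alpha)$, time $0$ is a restart. This proves (6), and Lyapunov stability follows from the bounds $\beta_1,\beta_2$.

Given $\sigma\in(0,\bar\alpha]$, choose $j$ with $\theta^j(\bar\alpha)<\sigma$. Within $jT(\sigma)$ steps of the first restart, there is a restart at a level below $\sigma$. From then on $W(x_k)\le\Gamma(\sigma)$, by (9). Hence $x_k\to0$, uniformly for $x_0\in\Omega(\bar\alpha)$. ∎

### 3.4 Necessity of the condition

Call the state sequence $y_0,\dots,y_N$ of a plan a *path*, and the sum of its $N$ stage costs its *cost*. Whatever $F_k$ is, a terminal rule must select a path that is cheapest among those with the same endpoints. We construct a problem in which every such path from a suitable state begins either by waiting or by making a large excursion.

**The construction.** Let $\rho,c,\bar\alpha$ be as in Theorem 2. Fix an integer $\nu\ge2$ and numbers $h>0$, $\eta\in(0,1)$. Put
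$$\mu=\eta h/\nu^2,\qquad M=\bar\alpha+2h,\qquad\bar v=M+c(M).$$
Let $\mathbb X$ be the closed disc of radius $M$ about the origin of $\mathbb R^2$. Set $W(x)=|x|$ and $V_f=\lambda=0$, and name the points
$$a(s)=(s,0),\qquad b(t)=(-t,0),\qquad p=(0,h),\qquad q=(0,-\mu).$$

For $s>0$, define
$$\Psi_s(t)=\sum_{i\ge0}[c(\rho^i(t))-s]_+,\qquad\varphi_s(t)=(1-\eta)\big(\Psi_s(\rho(s))-\Psi_s(t)\big),$$
$$I_s=[t_s,\rho(s)],\qquad t_s=\min\{\rho(s),(c\circ\rho^{\nu-2})^{-1}(s)\}>0 .$$
The sum is locally finite, so these functions are jointly continuous for $s>0$.

If $c(\rho^{\nu-1}(s))<s$, then $I_s=\{\rho(s)\}$. Otherwise
$$I_s=\{t\le\rho(s):c(\rho^{\nu-2}(t))\ge s\}.$$
In the latter case $c(t)\ge s$ on $I_s$, so $\varphi_s$ is strictly decreasing there. In both cases, for each $v\ge0$ there is a unique $\pi(s,v)\in I_s$ with
$$\varphi_s(\pi(s,v))=\min\{v,\varphi_s(t_s)\}.$$
Uniqueness and compactness make $\pi$ continuous for $s>0$. Since $\pi(s,v)\le s$, it extends continuously by $\pi(0,v)=0$. Note that $\pi(s,0)=\rho(s)$.

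For $x\ne0$, let $\tau=\frac12(1+x^{(1)}/|x|)$, where $x^{(1)}$ is the first coordinate, and let $\tau=0$ at the origin. Thus $\tau=1$ at $a(s)$ and $\tau=0$ at $b(t)$. Put $\bar c(x)=\tau|x|+(1-\tau)c(|x|)$. Define four modes, with inputs $v\in[-\bar v,\bar v]$ and $w\in\mathbb X$:
$$\begin{aligned}
f_0&=b\big(\tau\,\pi(|x|,|v|)+(1-\tau)\rho(|x|)\big),& l_0&=c(|x|)+|v|,\\
f_1&=\tau x+(1-\tau)\,b(\rho(|x|)),& l_1&=\bar c(x),\\
f_2&=p,& l_2&=\bar c(x),\\
f_3&=w,& l_3&=|x|+\tfrac M\mu\operatorname{dist}(x,\{p,q\}).
\end{aligned}$$
All modes are continuous, because the terms containing $\tau$ tend to zero at the origin.

A further input $z\in[-3,3]$ selects the mode. Take continuous weights $\chi_0,\dots,\chi_3\ge0$ that sum to one, with $\chi_j(z)=1$ whenever $\big||z|-j\big|\le\frac14$. With $u=(z,v,w)$, set
$$f=\sum_j\chi_j(z)f_j,\qquad l=\sum_j\chi_j(z)l_j+4M\operatorname{dist}(z,\mathbb Z).$$

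Then $f$ maps into $\mathbb X$ and $l\ge|x|$. The input $u=0$ gives $f=b(\rho(|x|))$ and $l=c(|x|)$. Hence the problem belongs to $\mathcal C(\rho,c,\bar\alpha)$, with $\kappa\equiv0$. Its OSVF satisfies $|x|\le m(x)\le c(|x|)$. It is a CLF because mode $3$ can send every state to the origin.

A step of cost below $M$ uses a single mode, and on the horizontal axis that mode is not $3$. For $s,t>0$, the steps of cost below $M$ from $a(s)$ and $b(t)$ are therefore among the following.

| From | To | Cost at least |
|---|---|---|
| $a(s)$ | $a(s)$ or $p$ | $s$ |
| $a(s)$ | $b(t)$ with $t\in I_s$ | $c(s)+\varphi_s(t)$ |
| $b(t)$ | $b(\rho(t))$ or $p$ | $c(t)$ |

Each listed cost is attained, in the second row provided $\varphi_s(t)\le\bar v$. In addition, every state can be reached in one step from $p$ at cost $h$, and from $q$ at cost $\mu$.

**Lemma 4.** *Let $N\ge\nu$ and $0<s\le\bar\alpha$. Suppose that $y_0=a(s),\,y_1=b(t),\dots,y_N$ is a cheapest path between its endpoints, that its cost is below $M$, and that $c(\rho^{N-2}(t))\ge s$. Then $y_i=b(\rho^{i-1}(t))$ for $1\le i\le N$, and $c(\rho^{N-1}(t))<s$.*

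*Proof.* Since $t<s$, we have $c(s)>c(t)\ge s$. Also $c(\rho^i(t))\ge s$ for $i\le N-2$.

If the path first reached $p$ at a time $j\le N$, it would by then have paid more than $js$. Waiting at $a(s)$ for $j-1$ steps and then moving to $p$ costs exactly $js$. So the path does not visit $p$, and the table gives the first claim.

Suppose that $c(\rho^{N-1}(t))\ge s$. Then $\rho(t)\in I_s$ and $c(t)>s$. Moreover,
$$\varphi_s(\rho(t))=\varphi_s(t)+(1-\eta)(c(t)-s)\le\bar v,$$
because $\varphi_s(t)<M$. The route $a(s)\to a(s)\to b(\rho(t))$ is thus available at cost
$$s+c(s)+\varphi_s(\rho(t))=c(s)+\varphi_s(t)+c(t)-\eta\,(c(t)-s).$$
It is strictly cheaper than the first two steps of the path, a contradiction. ∎

*Proof of Theorem 2(i).* Since (D) fails, there is $h>0$ such that $D(s)\ge3h$ for arbitrarily small $s$. Use the construction with this $h$, with $\nu=2$ and with $\eta=\frac12$.

Fix $N\ge2$. Take any such $s\le\bar\alpha$ small enough that
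$$(N-1)s+h<\min\big\{M,\ \tfrac12(3h-Nc(s))\big\}.\tag{10}$$
From $a(s)$, every endpoint can be reached at cost $(N-1)s+h$: wait for $N-2$ steps, move to $p$, then move to the endpoint.

Suppose that a cheapest path has $y_1=b(t)$. Then $c(\rho^{N-1}(t))<s$. This follows from Lemma 4 if $c(\rho^{N-2}(t))\ge s$, and from monotonicity otherwise. Hence $\Psi_s(t)\le(N-1)c(s)$. Since $\Psi_s(\rho(s))\ge D(s)-c(s)$, the first step alone costs at least
$$\varphi_s(t)\ge\tfrac12(3h-Nc(s)).$$
By (10), the path is not cheapest.

Thus every terminal rule moves from $a(s)$ to $a(s)$ or to $p$. From arbitrarily small initial states, the closed loop either fails to converge or reaches $|x|=h$. ∎

*Proof of Theorem 2(ii).* Take $\nu=N$, and choose $\eta$ with $(1+\eta)h\le(1-\eta)H_N(s)$. Every endpoint can be reached from $a(s)$ through $p$ and $N-2$ visits to $q$. So the cost $C$ of any cheapest path satisfies
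$$C-s\le h+(N-2)\mu<(1+\eta)h\le(1-\eta)H_N(s).\tag{11}$$
In particular $C<M$. Suppose that $y_1=b(t)$.

*Case 1: $c(\rho^{N-1}(s))\ge s$.* Here
$$H_N(s)=c(s)-s+\Psi_s(\rho(s))+(N-1)s .$$
Since $t\in I_s$, Lemma 4 applies. It shows that the last $N-1$ steps cost at least
$$\sum_{i=0}^{N-2}c(\rho^i(t))=\Psi_s(t)+(N-1)s .$$
Consequently
$$C-s\ge c(s)-s+\varphi_s(t)+\Psi_s(t)+(N-1)s\ge(1-\eta)H_N(s),$$
contrary to (11).

*Case 2: $c(\rho^{N-1}(s))<s$.* Here $t=\rho(s)$, and
$$H_N(s)=\sum_{i=0}^{N-1}c(\rho^i(s))-s\le(N-1)\big(c(s)-s+c(\rho(s))\big).$$
If none of $y_1,\dots,y_{N-1}$ is $p$, the table gives $C-s\ge H_N(s)$. Otherwise the path pays at least $h$ at $p$, and
$$C-s\ge c(s)-s+c(\rho(s))+h\ge\frac{H_N(s)}{N-1}+h>(N-2)\mu+h.$$
Both possibilities contradict (11).

Hence $y_1\in\{a(s),p\}$, which proves the claim with $x_0=a(s)$. ∎

*Proof of Corollary 1.* The equivalence follows from Theorems 1 and 2(i). Every achievable value is at least $\sup_{s\le\sigma}H_N(s)$, by Theorem 2(ii). It is also at least $\sigma$, because the constructed problems have initial states at that level.

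For the upper bound, take $d=N$ and $\varepsilon\le\frac12$, and note that $\omega=0$. By (8) and (D), there is $\sigma'\in(0,\sigma)$, independent of $\varepsilon$, with $\hat H(s)\le\sigma$ for $s\le\sigma'$.

For $s\in[\sigma',\sigma]$, we have $\theta(s)\ge\sigma'/2$. The infinite sum in $\hat H(s)$ then has at most $K$ non-zero terms, with $K$ independent of $s$ and $\varepsilon$. Since $s-\theta(s)\le\varepsilon\sigma$, we obtain $\hat H(s)\le H_N(s)+K\varepsilon\sigma$. Therefore $\Gamma(\sigma)\le\gamma^*+K\varepsilon\sigma$, and (6) completes the proof. ∎

**Remark 3.** Theorem 2 and Corollary 1 remain true for the subclass with $W=m$, if the terminal sets are required to lie in $\Omega(\bar\alpha)$, as they do here and in [1]. Add a fifth mode with $f_4=(0,M)$ and $l_4=|x|$, so that $m(x)=|x|$. A path that uses this mode either costs at least $M$ or ends outside $\Omega(\bar\alpha)$. The proofs are therefore unchanged.

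**Remark 4.** The obstruction is specific to terminal ingredients. Suppose that (5) also confines every predicted state to $\Omega(s)$, where $s$ is the latest restart level. Both candidate plans in Lemma 1 respect this constraint, so Lemmas 1–3 still hold. The bound $W(x_k)\le s$ is now enforced, and (A1)–(A4) give asymptotic stability without (D).

## 4 Terminal set calculation

In [1], a suitable terminal weight is sought through a bilinear matrix inequality. Theorem 1 separates $V_f$ from $\lambda$ and $W$. For a stabilisable linearisation, this leaves the terminal cost essentially free.

**Corollary 2.** *Assume (A1) and (A2), and suppose that:*

- *$f$ is continuously differentiable near the origin, with a stabilisable linearisation $(A,B)$;*
- *$L(x,u)\ge q_0|x|^2$ on admissible pairs, for some $q_0>0$ and some continuous $\lambda$ with $\lambda(0)=0$;*
- *$|l(x,u)|+|V_f(x)|=O\big((|x|+|u|)^\xi\big)$ near the origin, for some $\xi>0$.*

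*Then the algorithm, with suitable ellipsoidal terminal sets, is asymptotically stabilising for every $N\ge1$. If $\xi=2$ and $\lambda(x)=O(|x|^2)$, the origin is exponentially stable on $\Omega(\bar\alpha)$.*

*Proof.* Choose $K$, $S\succ0$ and $\rho_0\in(0,1)$ with
$$(A+BK)^TS(A+BK)\prec\rho_0S,$$
and scale $S$ so that $S\preceq q_0I$. Take $W(x)=x^TSx$ and $\kappa(x)=Kx$. For small $\bar\alpha$, (A3) and (A4) hold with $\rho(s)=\rho_0s$ and $c(s)=Cs^{\xi/2}$, for some $C$. Then
$$D(s)\le\frac{Cs^{\xi/2}}{1-\rho_0^{\xi/2}}\to0,$$
so Theorem 1 applies.

In the quadratic case, $\omega(s)\le C's$ and $\theta(s)=\theta_0s$ with $\theta_0\in(0,1)$. Dividing (7) by $s$ bounds the time between restarts by a constant $T$. Also $\Gamma(\sigma)\le C''\sigma$. By (9),
$$W(x_k)\le C''\theta_0^{\lfloor k/T\rfloor}W(x_0).\qquad∎$$

For a stabilisable linear system with $l=x^TQx+u^TRu$, it therefore suffices to find a symmetric $\Pi$ satisfying the linear matrix inequality
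$$\begin{bmatrix}A^T\Pi A+Q-\Pi&A^T\Pi B\\B^T\Pi A&R+B^T\Pi B\end{bmatrix}\succ0,$$
and to take $\lambda=-x^T\Pi x$. Every terminal cost $x^TPx$ is then allowed, whatever the signature of $P$. The bilinear condition of [1] implies this inequality with $\Pi=P$.

## 5 Examples

### 5.1 A first order linear system

Let $x^+=x/2$, $l=x^2+u^2$ and $V_f=0$. The OSVF $m(x)=x^2$ is a CLF. The update in [1] gives $\alpha_{k+1}\le[\alpha_k-\delta]_+$ with a constant $\delta>0$. Since no non-zero state can reach the origin, that scheme becomes infeasible in finite time from every $x_0\ne0$. Theorem 1 applies with $\rho(s)=s/4$, $c(s)=s$ and $D\equiv0$.

This particular failure is caused by the constant decrement. The failure in Theorem 2(i) persists under every update rule, even though the origin is reachable there in one step.

### 5.2 A nonlinear system beyond fixed terminal ingredients

Consider
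$$x^+=x+x^5+x^3u,\qquad l=x^2+u^2,\qquad\mathbb X=[-\tfrac12,\tfrac12],\qquad\mathbb U=[-1,1].\tag{12}$$

**Proposition 1.** *For system (12):*

*(a) With $V_f=0$ and any $N\ge1$, the algorithm asymptotically stabilises the origin from all of $\mathbb X$.*

*(b) Every admissible trajectory from $x_0\ne0$ has infinite total cost.*

*(c) MPC with any fixed horizon, any fixed terminal set and any fixed terminal cost bounded below on that set does not converge to the origin from any $x_0\ne0$.*

*Proof.* (a) Take $\lambda=0$, $W(x)=x^2$, $\bar\alpha=\frac14$ and $\kappa(x)=-2x^2$. Then (3) holds with
$$\rho(s)=s(1-s^2)^2,\qquad c(s)=s+4s^2 .$$
Both functions are increasing on $[0,\frac14]$, the only range used.

Let $s\le\frac18$ and $s_i=\rho^i(s)$. Each term of $D(s)$ is at most $4s^2$. A positive term requires $s_i>s-4s^2\ge s/2$, and then $s_i-s_{i+1}\ge s_i^3\ge s^3/8$. So there are at most $1+32/s$ positive terms, and
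$$D(s)\le4s^2+128s\to0.$$
Theorem 1 applies.

(b) Every input gives $|x^+|\ge|x|(1-x^2)$. Since $(1-s)^{-2}\le1+4s$ on $[0,\frac14]$, we get $x_{k+1}^{-2}\le x_k^{-2}+4$. Hence $x_k^2\ge(x_0^{-2}+4k)^{-1}$, which is not summable.

(c) Consider a closed loop that is defined for all times. Let $G$ be the optimal value function with horizon $N-1$ and the given terminal ingredients, equal to $+\infty$ at infeasible states. It is bounded below. For $k\ge1$, the value $G(x_k)$ is finite, because the tail of the preceding plan is feasible.

The input $-x_k^2$ holds the state fixed. Comparing it with the optimal input gives
$$u_k^2+G(x_{k+1})\le x_k^4+G(x_k)\qquad(k\ge1).$$
Put $v_k=u_k+x_k^2$, so that $x_{k+1}=x_k(1+x_k^2v_k)$ with $|x_k^2v_k|<\frac12$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, we obtain
$$\begin{aligned}\ln x_{k+1}^2-\ln x_k^2&\ge2x_k^2v_k-2x_k^4v_k^2\\&\ge2x_k^2v_k-v_k^2\\&=x_k^4-u_k^2\\&\ge G(x_{k+1})-G(x_k).\end{aligned}$$
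Summation gives $\ln x_k^2\ge\ln x_1^2-G(x_1)+\inf G$ for all $k\ge1$. The state therefore stays bounded away from zero. ∎

## 6 Conclusion

Under strict dissipativity and a local CLF bound, condition (D) makes a restarted contractive terminal set stabilising for every horizon. The terminal cost and the OSVF may have either sign, and the infinite horizon cost may be infinite. For the classes $\mathcal C(\rho,c,\bar\alpha)$ of Theorem 2 and horizons $N\ge2$, the condition cannot be weakened by any choice of terminal ingredients, and the algorithm approaches the optimal worst-case peak.

Necessity is a statement about the class: an individual problem may be stabilisable although its chosen bounds violate (D). The analysis is also nominal, and the corresponding threshold under disturbances is not addressed here.
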